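# Dirichlet Priors for Bayesian Networks: Event Equivalence without Parameter Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study priors for discrete belief networks that satisfy event equivalence and parameter modularity, and that give every conditional distribution a Dirichlet law. Together with parameter independence, these requirements force the BDe prior and its single equivalent sample size. We ask what they force without it. First, any choice of one Dirichlet law per variable can hold under all parent sets at once, with a continuous and strictly positive joint density. In particular, all conditional distributions can be uniform. Second, in a neighborhood of each BDe prior, the attainable exponents are exactly the solutions of a system of digamma equations. These are existence theorems, and they do not yield closed-form scores.

## 1 Introduction

An expert usually knows some parts of a domain better than others. A Bayesian method for learning networks should be able to record this difference. It should also treat alike two structures that make the same assertions of independence.

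Heckerman, Geiger, and Chickering (1994), herein HGC, found these goals to be in conflict. They derived the BDe metric, in which one equivalent sample size serves the whole domain. In their Section 8, they concluded that a user who wants different sample sizes for different variables must give up score equivalence, Dirichlet priors, or the scoring of all structures. They also noted that the uniform priors of Cooper and Herskovits (1992), herein CH, violate score equivalence.

Both conclusions presuppose that the parameters of a structure are independent. In this paper, we remove that assumption and keep the others. The question is then easy to state. *Which Dirichlet laws can be held simultaneously by all the conditional distributions of one random joint distribution?* For example, can a person be uniformly uncertain about every conditional probability, without being certain of any independence?

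We show that this is possible in every finite discrete domain. More generally, each variable may have its own prior, used under all of its parent sets (Theorem 1). Thus, for a prior network without arcs, the variables may have arbitrary, unrelated sample sizes.

For arbitrary strictly positive prior networks, we solve the problem near the BDe prior. There, the only constraint is the chain rule for expected logarithms (Theorem 2). With $n$ binary variables, it leaves $3^n-1$ free quantities, where BDe has $2^n$. In particular, the exponents of any one structure may be perturbed separately, provided the perturbation is small.

Section 8 gives the limits of this freedom. For instance, inserting a separate sample size for each variable into the BDe formula fails even without parameter independence.

## 2 Belief Networks and Notation

The domain consists of $n\ge2$ variables, where $x_i$ has $r_i\ge2$ states. A *partial instance* is a word $u=(u_1,\dots,u_n)$ with $u_i\in\{1,\dots,r_i,*\}$, where $*$ means unobserved. We identify $u$ with the set of instances $z$ that agree with it. The word $\emptyset$ consists entirely of stars.

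Let $\Omega$ be the set of strictly positive joint distributions, and let $\Delta_i$ be the set of strictly positive distributions of $x_i$. For $\theta\in\Omega$, we write $\theta(u)$ for the probability of $u$.

A *row* is a pair $c=(i,u)$ with $u_i=*$. We write $uk$ for the result of setting $u_i=k$. The parameters of the row form the vector $\Theta_c\in\Delta_i$, where

$$\Theta_{ck}=\theta(uk)/\theta(u).$$

The *rows of a structure* are those in which $u$ observes exactly the parents of $x_i$.

An *assignment* $N$ gives a positive exponent $N_{ck}$ to each row and state. The sum $N_c=\sum_kN_{ck}$ is the equivalent sample size of the row. We call $N$ *realizable* if there is a continuous, strictly positive probability density on $\Omega$ under which every $\Theta_c$ is Dirichlet with exponents $(N_{ck})_k$.

We use the following coordinates.

- We identify $\Delta_i$ with $\mathbb R^{r_i-1}$ through the ratios $\log(t_k/t_{r_i})$, and $dt$ denotes Lebesgue measure in these coordinates. A Dirichlet density is then proportional to $\prod_kt_k^{N_{ck}}$.
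- We put $\Delta=\prod_i\Delta_i$. The symbol $Q_R$ denotes the cube with all coordinates in $[-R,R]$, in $\Delta_i$ or in $\Delta$.
- Each $\theta\in\Omega$ is uniquely $s_1\otimes\cdots\otimes s_n+\xi$, where $s\in\Delta$ lists its marginals and the table $\xi$ has zero marginals. Such tables form a space $\mathbb R^d$. Densities on $\Omega$ are taken with respect to $ds\,d\xi$.

These choices do not affect the continuity or positivity of a density.

## 3 Priors for Belief Networks: Previous Work

HGC place the following requirements on the parameter priors.

**Assumption 1 (Event Equivalence)** *Isomorphic structures, meaning those that assert the same independencies, induce the same prior on joint distributions.*

**Assumption 2 (Parameter Modularity)** *A row has the same prior in all structures that contain it.*

**Assumption 3 (Dirichlet Rows)** *The prior of each row is Dirichlet.*

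**Assumption 4 (Parameter Independence)** *The rows of each structure are mutually independent.*

They show that these assumptions force a *BDe assignment*

$$N_{ck}=\alpha(uk),\qquad \alpha(u)=N'q(u), \tag{1}$$

where $q\in\Omega$ is the distribution of the prior network and $N'>0$. This assignment is realized by the Dirichlet density on $\Omega$ with exponents $\alpha(z)$.

Geiger and Heckerman (1995, 1997) showed that, for positive densities, the Dirichlet form follows from the other assumptions. Giving up Assumption 3 alone therefore does not help. To obtain several sample sizes, they suggested replacing $N'$ with an equivalent database. Massam and Wesołowski (2016) keep independence, and gain free exponents by admitting only some orientations of a decomposable graph.

Closest to our setting is the work of Hooper (2004), who builds dependent priors with Dirichlet rows. His construction concerns the rows of one fixed network. Our rows range over all parent sets, so they are many nonlinear functions of comparatively few parameters. We know of no earlier treatment of this problem.

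Two of our tools are borrowed. Projecting a prior onto submodels is a standard device (McCulloch and Rossi, 1992; Dawid and Lauritzen, 2001). The iteration in Section 5, which alternates smoothing with the solution of a linearized problem, follows an idea of Nash (1956).

## 4 Event Equivalence and the Digamma Equations

Under Assumption 1, all complete structures share one prior on $\Omega$. Every row occurs in some complete structure, so by Assumption 3 every $\Theta_c$ is Dirichlet under this prior. The converse also holds.

**Proposition 1 (Extension)** *If $N$ is realizable, then all structures can be given prior densities that satisfy Assumptions 1 through 3 with exponents $N$. Under these priors, isomorphic structures give every database the same probability.*

**Proof.** Draw $\theta$ from the realizing density, and give a structure $B$ the joint law of its rows $\Theta_c(\theta)$. Assumptions 2 and 3 are immediate.

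To see that this law has a density, extend $B$ to a complete structure. The rows of $x_i$ in $B$ are averages of disjoint groups of its rows in the complete structure, with positive weights determined by earlier variables. The map from $\theta$ to the rows of $B$ is therefore a submersion.

The joint distribution determined by these rows is $\prod_i\theta(x_i\mid\Pi_i)$, where $\Pi_i$ is the parent set of $x_i$. Chickering (1995) showed that any two isomorphic structures are connected by successive reversals of arcs $x\to y$ for which $\Pi_y=\Pi_x\cup\{x\}$. Such a reversal preserves the factor $\theta(x,y\mid\Pi_x)$, and hence the product. Assumption 1 follows. ∎

Let us try a domain with two binary variables. Draw $\theta_{y|x}=a$ and $\theta_{y|\bar x}=b$ independently and uniformly. If $a>b$, put $\theta_x=b/(b+1-a)$. The resulting table is symmetric, so

$$\theta_y=\theta_x,\qquad \theta_{x|y}=a,\qquad \theta_{x|\bar y}=b.$$

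Given $a>b$, the vector $(b,a-b,1-a)$ is uniform on a simplex, so $\theta_x$ is uniform. If $a<b$, apply the same rule with $y$ and $\bar y$ interchanged. Then all six parameters are uniform. This prior lies on two surfaces and has no density, but it shows that Equation 1 can be escaped.

One constraint survives. Let $\psi$ be the digamma function. A Dirichlet row satisfies $\mathbb E\log\Theta_{ck}=\psi(N_{ck})-\psi(N_c)$. Taking $L(u)=\mathbb E\log\theta(u)$, which is a finite sum of such terms, we obtain the following.

**Proposition 2 (Digamma Equations)** *If every row is Dirichlet under some law on $\Omega$, then there is a function $L$ on partial instances, with $L(\emptyset)=0$, such that*

$$\psi(N_{ck})-\psi(N_c)=L(uk)-L(u)\quad\text{for all }c=(i,u)\text{ and }k. \tag{2}$$

## 5 Correcting the Distributions of the Rows

In this section, we show that any error in the row distributions can be repaired if it is continuous, has compact support, and respects the chain rule.

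A *family* $h=(h_c)$ consists of one integrable function on $\Delta_i$ for each row $c=(i,u)$. We write $\|h\|$ for its supremum norm and $\|h\|_m$ for its $C^m$ norm. A family is *balanced* if its members have the same integral and there is a function $L$ with

$$\int h_c(t)\log t_k\,dt=L(uk)-L(u).$$

We call $L$ its *potential*, and normalize it by $L(\emptyset)=0$.

For a signed measure $\mu$ on $\Omega$, let $M\mu$ be the family of densities of its images under the maps $\Theta_c$. This family is balanced whenever every $\log\theta(u)$ is integrable, and in particular when $\mu$ has compact support.

We first check that distinct rows can be varied separately.

**Lemma 1 (Transversality)** *For rows $c\ne c'$, the map $(\Theta_c,\Theta_{c'})$ is a submersion on $\Omega$.*

**Proof.** Extend $\Theta_c$ to positive tables, homogeneously of degree zero. For a nonconstant vector $a$, the gradient of $\sum_ka_k\Theta_{ck}$ is the table

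$$z\mapsto 1_u(z)\,(a_{z_i}-\bar a)/\theta(u),\qquad \bar a=\textstyle\sum_ka_k\Theta_{ck}.$$

This table takes both signs, and $x_i$ is the only variable whose change alone can reverse the sign. The table therefore determines $i$, and its support then determines $u$. So distinct rows have no nonzero gradient in common. By homogeneity, the same holds after restriction to $\Omega$. ∎

We make our repairs near the slice $\xi=0$, where $\Theta_c(s,0)=s_i$. For a function $\varphi$ on $\Delta$, let $T_\xi\varphi$ be the result of applying $M$ to the measure $\varphi(s)\,ds$ placed on the slice $\xi$. The members of $T_0\varphi$ are the marginals of $\varphi$.

Suppose that $\varphi$ is continuous and supported in a fixed cube, and that $\xi$ is small. Then $s_i\mapsto\Theta_c(s,\xi)$ is a smooth perturbation of the identity. We obtain $(T_\xi\varphi)_c$ by making this change of variable and integrating out the other $s_j$. Consequently, $T_\xi\varphi$ is continuous, it depends continuously on $\xi$ in supremum norm, and its support grows by at most $C|\xi|$. For $\varphi\in C^2$, Taylor's formula gives

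$$\|T_\xi\varphi-T_{\xi'}\varphi\|\le C|\xi-\xi'|\,\|\varphi\|_1,\qquad
\Big\|T_\xi\varphi-T_0\varphi-\sum_{\ell=1}^d\xi_\ell T'_\ell\varphi\Big\|\le C|\xi|^2\|\varphi\|_2, \tag{3}$$

where $T'_\ell=\partial T_\xi/\partial\xi_\ell$ at $\xi=0$.

Infinitesimal departures from the slice already produce every smooth balanced family.

**Lemma 2 (Linearized Problem)** *Let $R\ge1$, and let $h$ be a smooth balanced family supported in $Q_R$. Then*

$$h=T_0\varphi_0+\sum_{\ell=1}^dT'_\ell\varphi_\ell$$

*for smooth functions $\varphi_0,\dots,\varphi_d$ supported in $Q_R$, with $\|\varphi_\ell\|_2\le C\|h\|_3$. The constant is bounded when $R$ is bounded.*

**Proof.** For smooth test functions $f_c$, put $F=\sum_cf_c\circ\Theta_c$. We say that a vector field $X$, defined along the slice, *represents* $h$ if $\sum_c\int f_ch_c=\int XF\,ds$ for all such functions. The $\xi$-components of $X$ then supply $\varphi_1,\dots,\varphi_d$. Its $s$-components, after integration by parts, supply $\varphi_0$.

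First subtract from $h$ a multiple of $T_0\varphi^*$, for a fixed smooth probability density $\varphi^*$ supported in $Q_1$, so that all members have integral zero. It now suffices to represent $h$ by a field supported in $Q_R$ with $C^3$ norm at most $C\|h\|_3$.

Given smooth, compactly supported functions $a_j:\Delta_j\to\mathbb R^{r_j}$, define an additional component $a_{j*}(t)=\sum_kt_ka_{jk}(t)$. Let $X[a_1,\dots,a_n]$ be the velocity at $\tau=0$ of the curve

$$\theta_\tau(z)\propto\Big(1+\tau\prod_ja_{j,z_j}(s_j)\Big)\prod_js_{j,z_j}.$$

Then $X\log\theta(u)=\prod_ja_{j,u_j}-\prod_ja_{j*}$, so

$$X\Theta_{ck}=s_{ik}(a_{ik}-a_{i*})\prod_{j\ne i}a_{j,u_j}.$$

Let $V[a_i]$ be the vector field on $\Delta_i$ with $V[a_i]\log t_k=a_{ik}-a_{i*}$. We conclude that $X$ represents the family

$$h_{(i,u)}=-\operatorname{div}V[a_i]\cdot\prod_{j\ne i}\int a_{j,u_j}. \tag{4}$$

Its members have integral zero. Up to an additive constant, its potential is $\prod_j\int a_{j,u_j}$.

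The $r_j+1$ functionals $a\mapsto\int a_m$, for $m\in\{1,\dots,r_j,*\}$, are linearly independent on functions supported in $Q_1$. Indeed, a relation among them would give $\lambda_k+\lambda_*t_k=0$ on an open set, for each $k$. Choose smooth functions $b_j^m$, supported in $Q_1$, that are dual to these functionals.

For $v\ne\emptyset$, the field $X[b_1^{v_1},\dots,b_n^{v_n}]$ represents a family whose potential is the indicator of $u=v$. Subtracting multiples of these families, we may assume that $L=0$.

Now fix $c=(i,u)$. Because $\int h_c=0$, we can write $h_c=-\operatorname{div}J$, with $J$ supported in $Q_R$ and $\|J\|_3\le C\|h_c\|_3$. To construct $J$, subtract from $h_c$ its integral over the first coordinate times a fixed bump in that coordinate. Take the antiderivative of the difference, and treat the subtracted term in the same way using the next coordinate.

Put $a_{ik}=J\log t_k$. Then $a_{i*}=J\sum_kt_k=0$, so $V[a_i]=J$. Moreover,

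$$\int a_{ik}=\int h_c\log t_k=0.$$

Take $a_j=b_j^{u_j}$ for $j\ne i$. In Equation 4, every row of a variable other than $x_i$ contains a vanishing integral of $a_i$. Among the rows of $x_i$, only $c$ survives, and it receives $h_c$. Summing these fields over $c$ completes the proof. ∎

The linearized solution loses derivatives. Transversality lets us recover them, and iteration then gives an exact solution.

**Lemma 3 (Correction)** *For each $R\ge1$, there are a compact set $K\subset\Omega$ and a constant $C$ with the following property. Every continuous balanced family $h$ supported in $Q_R$ can be written in both of these forms:*

*(a) $h=Mg$;*

*(b) $h=Mg-T_0\sigma$, with $g\ge0$.*

*In each form, $g$ is continuous and supported in $K$. The function $\sigma$ is continuous and supported in $Q_{R+2}$. Both have supremum norm at most $C\|h\|$.*

**Proof.** Constants may depend on $R$. Fix a sufficiently small $\gamma>0$, and put $K=Q_{R+2}\times\{|\xi|\le\gamma\}$. Let $0<\delta\le1/2$ and $R\le R'\le R+2-2\delta$. We describe one round of correction for a continuous balanced family $e$ supported in $Q_{R'}$.

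*Smoothing.* Let $w(s,\xi)=\chi(s)\beta(\xi)$. Here $\chi$ is a smooth cutoff, equal to one on $Q_{R'+\delta/4}$ and supported in $Q_{R'+\delta/2}$, and $\beta$ is a smooth probability density on $|\xi|\le\gamma\delta$. We can arrange that $\|w\|_3\le C\delta^{-d-3}$. By the change of variable that precedes Equation 3, $Mw\ge1/C$ on $Q_{R'}$. Define

$$\tilde e_c=\frac{e_c}{(Mw)_c},\qquad A=\sum_c\|\tilde e_c\|,\qquad g'=\Big(A+\sum_c\tilde e_c\circ\Theta_c\Big)w\ \ge0.$$

Let $W_{cc'}$ be the density of the image of $w$ under $(\Theta_c,\Theta_{c'})$. Then

$$(Mg')_c(t)=e_c(t)+A\,(Mw)_c(t)+\sum_{c'\ne c}\int W_{cc'}(t,t')\,\tilde e_{c'}(t')\,dt'.$$

By Lemma 1, $W_{cc'}$ is smooth, and $\|W_{cc'}\|_3\le C\|w\|_3$. Thus $h'=e-Mg'$ is smooth, balanced, and supported in $Q_{R'+\delta}$. Both $\|g'\|$ and $\|h'\|_3$ are at most

$$H=C\delta^{-d-3}\|e\|.$$

*Approximation.* Apply Lemma 2 to $h'$, and let $A'=\max_\ell\|\varphi_\ell\|$. Take a cutoff $\chi'$, equal to one on $Q_{R'+\delta}$ and supported in $Q_{R'+3\delta/2}$, with $\|\chi'\|_m\le C\delta^{-m}$ for $m\le2$. For $0<\tau\le\gamma\delta$, put

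$$\varphi_\ell^\pm=\tfrac12(A'\chi'\pm\varphi_\ell)\ge0,\qquad \sigma'=dA'\chi'/\tau-\varphi_0.$$

Let $\iota_\ell$ be the unit vectors of $\mathbb R^d$. By Equation 3,

$$\Big\|h'-\frac1\tau\sum_{\ell=1}^d\big(T_{\tau\iota_\ell}\varphi_\ell^++T_{-\tau\iota_\ell}\varphi_\ell^-\big)+T_0\sigma'\Big\|\le C\tau\delta^{-2}H. \tag{5}$$

Now spread each of the slices $\xi=\pm\tau\iota_\ell$ over a ball of radius $\tau^2$, using a continuous probability density. By the first bound in Equation 3, Equation 5 remains valid with a larger constant. The sum in it has become $Mg''$, where $g''\ge0$ is continuous and $\|g''\|\le C\tau^{-2d-1}H$.

For form (b), we keep $\sigma'$. For form (a), we also spread $\sigma'$ over a ball of radius $\tau^2$ and subtract it from $g''$, with the same bounds. In either case, the remaining error is continuous, balanced, and supported in $Q_{R'+2\delta}$. Its norm is at most $C_0\tau\delta^{-d-5}\|e\|$.

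*Iteration.* Start with $e=h$ and $R'=R$. In round $m=0,1,\dots$, use

$$\delta=2^{-m-1},\qquad\tau=\kappa\delta^{d+5},$$

where $0<\kappa\le\gamma$ is fixed. The supports stay within $Q_{R+2}$, and the error entering round $m$ is at most $(C_0\kappa)^m\|h\|$. The functions produced in that round have norm at most

$$C\kappa^{-2d-1}\,2^{p(m+1)}(C_0\kappa)^m\|h\|,\qquad p=(2d+1)(d+5)+d+3.$$

Choose $\kappa$ so that $C_0\kappa\le2^{-p-1}$. The sums of these functions then converge uniformly to the required $g$ and $\sigma$. ∎

## 6 A Separate Prior for Each Variable

Suppose that the user supplies a density $\rho_i$ for each variable. There is a degenerate way to give this density to every row of $x_i$: draw the $s_i$ independently, and declare the variables independent. This prior is useless for learning, because it excludes all dependence. Lemma 3 allows us to move all of its mass off the slice $\xi=0$ without changing the law of any row.

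**Theorem 1** *For each $i$, let $\rho_i$ be a continuous, strictly positive probability density on $\Delta_i$. There is a continuous, strictly positive probability density on $\Omega$ under which every row of $x_i$ has density $\rho_i$.*

**Proof.** Let $\varphi(s)=\prod_i\rho_i(s_i)$. The desired family is $T_0\varphi$.

First, we place some mass everywhere. Choose continuous functions $w_m\ge0$, $m\ge1$, with compact supports in $\Omega$ and no common zero. Applying Lemma 3(b) to $-Mw_m$, we obtain $g_m\ge0$ and $\sigma_m$ with

$$M(w_m+g_m)=T_0\sigma_m.$$

Choose $\epsilon_m>0$ so that $\epsilon_m\|w_m+g_m\|\le2^{-m}$ and $\epsilon_m|\sigma_m|\le2^{-m-1}\varphi$. Then

$$G=\sum_m\epsilon_m(w_m+g_m),\qquad \varphi'=\varphi-\sum_m\epsilon_m\sigma_m$$

are continuous and strictly positive, and $MG+T_0\varphi'=T_0\varphi$.

Next, we remove the mass that remains on the slice. Write $\varphi'=\sum_{m\ge1}\varphi'_m$ as a locally finite sum of nonnegative continuous functions with compact supports. Let $\beta_m(\xi)$ be a continuous probability density supported near zero. The family

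$$T_0\varphi'_m-M(\varphi'_m\beta_m)$$

is continuous and balanced. As the support of $\beta_m$ shrinks, this family stays in a fixed cube and tends uniformly to zero. Because $G$ is bounded below on compact sets, Lemma 3(a) lets us choose $\beta_m$ so that the family equals $Mg'_m$ with $|g'_m|\le2^{-m-1}G$.

The function

$$\rho=G+\sum_m(\varphi'_m\beta_m+g'_m)$$

is continuous and at least $G/2$. It satisfies $M\rho=T_0\varphi$, and so it also integrates to one. ∎

Taking every $\rho_i$ to be Dirichlet and applying Proposition 1, we obtain the following.

**Corollary 1** *Let $q_i\in\Delta_i$ and $N'_i>0$ be arbitrary. The assignment $N_{(i,u)k}=N'_iq_{ik}$ is realizable. In particular, CH's assignment $N_{ck}=1$ is compatible with event equivalence and parameter modularity over all structures.*

## 7 The Neighborhood of the BDe Prior

We now allow an arbitrary prior network $q\in\Omega$. Fix its BDe assignment $\alpha$. Let $\rho^0$ be the corresponding Dirichlet density on $\Omega$, and put $\pi^0=M\rho^0$. Then $\pi^0_c\propto e^{-I_c}$, where

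$$I_c(t)=-\sum_k\alpha(uk)\log t_k.$$

We call $I_c$ the *depth* of a row. It grows at least linearly in our coordinates, so $e^{-\epsilon I_c}$ is integrable for every $\epsilon>0$.

Any change of exponents multiplies a Dirichlet density by a factor that is far from one in the tails, where Lemma 3 does not reach. We therefore need to move one row deep into its tail while all the others remain shallower.

**Lemma 4 (Tails)** *There are constants $\lambda\in(0,1)$ and $C$ with the following property. For each row $c=(i,u)$, there is a linear map $P_c$ from continuous integrable functions on $\Delta_i$ to continuous integrable functions on $\Omega$. It preserves nonnegativity and satisfies*

$$(MP_ca)_c=a,\qquad (MP_ca)_{c'}(t')=\int k_{cc'}(t,t')\,a(t)\,dt\quad(c'\ne c).$$

*The kernels are continuous and bounded by $C$, and they vanish unless*

$$I_{c'}(t')\le(1-\lambda)I_c(t)+C. \tag{6}$$

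**Proof.** Let $\epsilon=\min_z\alpha(z)/(2N')$. For $t\in\Delta_i$, define

$$b_t(z)=\begin{cases}t_{z_i}&z\in u,\\ t_{z_i}^{\epsilon}&z\notin u.\end{cases}$$

Let $W$ be the linear space of tables $w$ for which the sums $\sum_{z\in uk}w(z)$ are equal for all $k$. Draw $w$ from a fixed smooth density with compact support in the strictly positive part of $W$, and put $\theta\propto b_tw$. Then $\Theta_c=t$. Let $P_ca$ be the mixture of these laws against $a(t)\,dt$.

The map $(t,w)\mapsto b_tw$ is a diffeomorphism onto the positive tables. On the support of $w$, the total of $b_tw$ stays in a compact subinterval of $(0,\infty)$. Hence $P_ca$ has a continuous density.

*Depth.* Within constant factors, the probability $\theta(v)$ of a partial instance is

- $1$, if $v_i=*$;
- $t_k$, if $v_i=k$ and $v\subseteq u$;
- $t_k^\epsilon$, if $v_i=k$ and $v\not\subseteq u$.

Let $c'=(j,v)\ne c$. There are three cases.

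If $j=i$ and $v\subsetneq u$, then $\Theta_{c'l}$ is of order $t_l$, and $\alpha(vl)<\alpha(ul)$ for all $l$.

If $j=i$ and $v\not\subseteq u$, then $\Theta_{c'l}$ is of order $t_l^\epsilon$, and $\epsilon\alpha(vl)\le\alpha(ul)/2$.

If $j\ne i$, then $\Theta_{c'l}$ is of order one unless $v_i=k$ for some $k$, $v\not\subseteq u$, and $vl\subseteq u$. At most one $l$ is exceptional in this way. For that $l$, $\Theta_{c'l}$ is of order $t_k^{1-\epsilon}$, and $\alpha(vl)\le\alpha(uk)$.

Each case gives Equation 6 for a suitable $\lambda>0$.

*Densities.* For each state $l$ of $x_j$, let $f_l$ be the table $b_t1_{vl}$ divided by its largest entry. We claim that the linear functionals $w\mapsto\langle f_l,w\rangle$ are independent on $W$, and that the same holds for every limit of these systems as $t$ varies.

In any such system, the $f_l$ are nonnegative and nonzero, and they have disjoint supports. A linear relation on $W$ has the form

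$$\sum_l\nu_lf_l=\sum_k\mu_k1_{uk},\qquad\sum_k\mu_k=0.$$

If $\mu=0$, then $\nu=0$. Otherwise, the right side can be made to reverse its sign by changing $x_i$ alone. The left side can do so only if $j=i$. Choose $k$ with $\mu_k\ne0$. Then $\nu_k\ne0$ and $uk\subseteq vk$, and the inclusion is strict because $c'\ne c$. Since $t_k^\epsilon\ge t_k$, we have $f_k=1$ on $vk\setminus uk$. The right side vanishes there, which is a contradiction.

By compactness, these linear maps are uniformly surjective. The vector $(\langle f_l,w\rangle)_l$ therefore has a uniformly bounded density, jointly continuous in its argument and in $t$. It lies in a fixed compact set of positive vectors. The coordinates of $\Theta_{c'}$ are the log ratios of this vector, translated by a continuous function of $t$. Thus $k_{cc'}$ is bounded and continuous. ∎

We can now prove a local converse to Proposition 2.

**Theorem 2** *Every BDe assignment has a neighborhood in which an assignment is realizable if and only if it satisfies the digamma equations. The realizable assignments in this neighborhood form a smooth manifold of dimension $\prod_i(r_i+1)-1$.*

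**Proof.** The Jacobian of $(N_{ck})_k\mapsto(\psi(N_{ck})-\psi(N_c))_k$ is the covariance matrix of $(\log\Theta_{ck})_k$, which is positive definite. Near $\alpha$, the solutions of Equation 2 are therefore smoothly parameterized by the values $L(u)$, $u\ne\emptyset$. This gives the dimension.

It remains to realize a solution $N$ close to $\alpha$. Let $\pi$ be its family of Dirichlet densities, which is balanced by Equation 2. We omit row subscripts in inequalities that hold for every row.

*Constants.* Put $Pa=\sum_cP_ca_c$, and write $MPa=a+Sa$. Define

$$\|a\|_*=\sum_c\int|a_c|\,e^{(1-\lambda/2)I_c}.$$

The operator $S$ extends to all families of finite norm, and $Sa$ is continuous. Because $(1-\lambda/2)/(1-\lambda)\ge1+\lambda/2$, Lemma 4 gives

$$|Sa|\le C_1\|a\|_*\,e^{-(1+\lambda/2)I}. \tag{7}$$

Restrict $N$ so that $|N_{ck}/\alpha(uk)-1|\le\lambda/4$. Then, uniformly in $N$,

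$$c_0\,e^{-(1+\lambda/4)I}\le\pi\le C\,e^{-(1-\lambda/4)I}$$

for some $c_0>0$. Let $C_2=2+\|\pi^0\|_*+\|\pi^0\|$. Choose $I_0$ so large that

$$C_1\sum_c\int_{I_c\ge I_0}e^{-\lambda I_c}\le\tfrac12,\qquad 4C_1C_2\,e^{-\lambda I_0/4}\le c_0. \tag{8}$$

Let $K$ and $C_3$ be given by Lemma 3 for a cube that contains all the sets $\{I_c\le I_0+1\}$. Finally, choose $0<\eta\le1/2$ with

$$C_3(1+2C_1)C_2\,\eta<\tfrac14\min_K\rho^0. \tag{9}$$

*The bulk.* We retain most of $\rho^0$ but suppress its tails. Put

$$\chi=\exp\Big(-\epsilon\sum_cI_c(\Theta_c)^2\Big).$$

Then $M(\chi\rho^0)\le\pi^0e^{-\epsilon I^2}$.

Under $\rho^0$, the table $\theta$ is a continuous function of $\Theta_c$ and of a random vector independent of $\Theta_c$, as the usual gamma representation shows. Hence $M(\chi\rho^0)$ is continuous, and it increases pointwise to $\pi^0$ as $\epsilon\downarrow0$. This convergence holds in $\|\cdot\|_*$ by dominated convergence, and uniformly on compact sets by Dini's theorem.

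Fix $\epsilon$ so that $\chi\ge1/2$ on $K$ and so that $\pi^0-M(\chi\rho^0)$ has size at most $\eta$, both in $\|\cdot\|_*$ and uniformly on $\{I\le I_0+1\}$. Next, take $N$ so close to $\alpha$ that $\pi-\pi^0$ obeys the same two bounds and

$$(1-\eta)\,\pi^0e^{-\epsilon I^2}\le(1-\eta/2)\,\pi.$$

The last condition can be met because $|\log(\pi/\pi^0)|\le o(1)(1+I)$ as $N\to\alpha$. The residual $e=\pi-(1-\eta)M(\chi\rho^0)$ now satisfies

$$e\ge\eta\pi/2,\qquad\|e\|_*\le C_2\eta,\qquad e\le C_2\eta\ \text{ on }\{I\le I_0+1\}. \tag{10}$$

*The tails.* Let $\zeta$ be a continuous cutoff that is zero where $I\le I_0$ and one where $I\ge I_0+1$. By Equations 7 and 8, the operator $\zeta S$ has norm at most $1/2$ for $\|\cdot\|_*$. The equation

$$a=\zeta(e-Sa)$$

therefore has a solution with $\|a\|_*\le2C_2\eta$, and this solution is continuous. Where $I\ge I_0$, Equations 7, 8, and 10 give $|Sa|\le\eta\pi/2\le e$. Thus $a\ge0$.

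*The remainder.* The family

$$h=e-MPa=(1-\zeta)(e-Sa)$$

is continuous and supported in $\{I\le I_0+1\}$. Its norm is at most $(1+2C_1)C_2\eta$. It is balanced, because $\pi$ is balanced and the logarithms of all rows are integrable under $\chi\rho^0$ and $Pa$. Lemma 3(a) gives $h=Mg$.

By Equation 9, the continuous function

$$\rho=(1-\eta)\chi\rho^0+Pa+g$$

is strictly positive. It satisfies $M\rho=\pi$, as required. ∎

In our two-variable domain, the six rows have twelve exponents. The BDe assignments form a family of dimension four, whereas the realizable assignments near them form a family of dimension eight.

Spiegelhalter et al. (1993) let the user attach a sample size to each row of the prior network. Theorem 2 accommodates such assessments when they are close to those of Equation 1.

**Corollary 2** *Fix a structure $B$ and a BDe assignment $\alpha$. Every choice of exponents for the rows of $B$ that is sufficiently close to $\alpha$ extends to a realizable assignment.*

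**Proof.** Define $L(v)$ by induction on the number of observed variables. If $v=uk$ for a row $(i,u)$ of $B$, define $L(v)$ by Equation 2. This is unambiguous, because two nodes of an acyclic graph cannot have the same set $\{x_i\}\cup\Pi_i$. Otherwise, put $L(v)=\psi(\alpha(v))-\psi(N')$.

The resulting function is close to the potential of $\pi^0$. It therefore determines a solution of Equation 2 that is close to $\alpha$ and has the chosen exponents on $B$. Theorem 2 applies. ∎

## 8 Limitations of Dependent Priors

Removing parameter independence does not rescue every scheme. One obvious proposal is to let $N'$ in Equation 1 depend on the variable. Another is HGC's BDu scheme for causal networks, in which every row has the same sample size and takes its mean from the prior network. The first always fails when the sample sizes differ, and the second fails for a generic prior network with an arc.

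**Proposition 3 (Obstructions)** *Let $q\in\Omega$, and suppose that every row is Dirichlet with exponents $N$ under some law on $\Omega$.*

*(a) If $N_{(i,u)k}=N'_i\,q(uk)$, then all the $N'_i$ are equal.*

*(b) Suppose that $N_{(i,u)k}=N''q(uk)/q(u)$, and that no two states of different variables have the same marginal probability under $q$. Then the variables are mutually independent under $q$.*

*(c) Let $(i,u)$ be a row, and let $u^l$ range over the refinements of $u$ by the states of one further variable $x_j$, $j\ne i$. Then $N_{(i,u)k}\ge\min_lN_{(i,u^l)k}$.*

**Proof.** Put

$$\omega(t)=t\psi'(t)=\int_0^\infty e^{-y}\,\frac{y/t}{1-e^{-y/t}}\,dy.$$

The function $x/(1-e^{-x})$ is strictly increasing and convex. Hence $\omega$ is strictly decreasing and strictly convex in $\log t$, and $\psi$ is strictly concave in $\log t$.

(a) Choose states $k$ of $x_i$ and $l$ of $x_j$ whose probabilities satisfy $q_{kl}\le q_kq_l$. Computing $L$ for this pair in both orders gives $\Phi(N'_i)=\Phi(N'_j)$, where

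$$\Phi(m)=\psi(mq_{kl})+\psi(m)-\psi(mq_k)-\psi(mq_l).$$

But $\Phi$ is strictly increasing, because

$$m\Phi'(m)\ge\omega(mq_kq_l)+\omega(m)-\omega(mq_k)-\omega(mq_l)>0.$$

(b) Take states $k$ and $l$ of two variables that are unobserved in $u$. The pairs

$$\{q(k\mid u),\,q(l\mid u,k)\}\quad\text{and}\quad\{q(l\mid u),\,q(k\mid u,l)\}$$

have the same product. By Equation 2, they also have the same sum of values of $\psi(N''\,\cdot\,)$. Strict concavity makes the pairs equal. So either $q(k\mid u)=q(l\mid u)$ or $q(k\mid u)=q(k\mid u,l)$.

Suppose inductively that every $m$ variables are mutually independent, and let $u$ observe $m-1$ variables. The first alternative would give $q_k=q_l$, which is excluded. The second shows that every $m+1$ variables are mutually independent.

(c) The parameter $\Theta_{(i,u)k}$ is a weighted average of the $\Theta_{(i,u^l)k}$. It can be less than $\epsilon$ only if one of them is. The claim follows because $\Pr(\Theta_{ck}<\epsilon)$ has order $\epsilon^{N_{ck}}$ as $\epsilon\to0$. ∎

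Part (b) and Corollary 1 settle the BDu scheme whenever the marginal probabilities are distinct as in (b). In that case, the scheme is realizable exactly when the prior network makes all variables independent.

Part (c) shows that Theorem 2 cannot hold globally. In the two-variable domain, give both root rows the exponents $(1/2,1/2)$, and give the other four rows the exponents $(1,1)$. Equation 2 holds by symmetry, but (c) fails. We have not described all realizable assignments, and we have no useful estimate for the size of the neighborhood in Theorem 2.

Finally, our priors have a computational cost. The closed forms of CH and HGC depend on parameter independence, and they do not apply here. The scores in Proposition 1 are integrals that need not decompose over the nodes. Likewise, the predictive distribution need not be the product of the means of the rows. Whether any of these priors, other than BDe, can be scored efficiently remains open.
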